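\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{\LARGE \bf A Direct Proof of Local Practical Velocity Tracking in QP-based Cooperative Object Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the controller of Wu, Qin, Liu and Jiang, in which a quadratic program (QP) tells a team of spherical robots how to push a spherical object. Their theorem states that, for suitable gains and initial states, the object practically tracks a bounded and sufficiently slow velocity command. We give a short, elementary proof. First, a trial point that uses only one robot bounds the error of the QP. Next, the robots' equations are integrated exactly. Finally, one Lyapunov inequality yields an explicit tracking bound. The QP solution is never differentiated, and no small-gain theorem is needed. The proof allows every positive regularization weight, and uses neither the linear-independence condition on the contact directions nor a bound on the second derivative of the command.
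\end{abstract}

\section{Introduction}

Robots that can only push must surround an object in order to accelerate it in every direction. This leads to caging \cite{RB}, and to the problem of dividing a requested force among one-sided contacts.

Reference \cite{PCK} gave decentralized algorithms for manipulation by caging. Reference \cite{WQLJ} divided the force by a regularized quadratic program (QP), realized it through elastic contacts, and established practical velocity tracking for slow commands and suitable gains and initial states. Reference \cite{NN} used a QP of the same type for rectangular objects, with the robots modeled as ideal force actuators. Reference \cite{NHN} analyzed a different pushing law under ideal force tracking.

The only proof of \cite[Theorem~1]{WQLJ} that we know is the original one. It takes as states the velocity error of the object and the deviations of the robots from the positions selected by the QP. The derivative of the QP solution then enters the dynamics and couples the two errors. Handling this involves a sensitivity theorem for QPs \cite{Hager}, Dini derivatives, two Lyapunov functions, the small-gain theorem \cite{JTP}, and local input-to-state stability arguments.

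In this paper, we avoid that derivative. Relative to the object, each robot is a linear first-order filter driven by the QP solution. Solving this filter gives the contact force up to a term that decays exponentially, independently of the velocity error. What remains is a damped second-order system, for which a Euclidean norm is a Lyapunov function.

Two ingredients are borrowed. Comparing the optimal cost with that of a trial point comes from \cite{WQLJ}, where the trial point is obtained by inverting a matrix of $n$ contact directions; ours uses one direction. Combining a variable and its rate inside a square is standard for the heavy-ball equation; see, e.g., \cite{SDR}. For quadratic Lyapunov functions under sector conditions, see \cite[Chapter~7]{Khalil} and \cite{Gannot}.

\section{Problem Formulation}

The model is that of \cite{WQLJ}. All norms are Euclidean, and vector inequalities are componentwise.

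\subsection{The Transport System}

There are $N$ robots of radius $D>0$ with centers $p_i\in\mathbb R^n$, and an object of radius $D_o>0$ with center $p_o\in\mathbb R^n$. Write $\rho=D+D_o$ and $q_i=p_i-p_o$. With the robot velocities $v_i$ as inputs,
\begin{gather}
\dot p_i=v_i,\qquad \dot p_o=v_o,\qquad \dot v_o=f,\label{eq:plant}\\
f=-k_f\sum_{i=1}^N\max\{\rho-|q_i|,0\}\frac{q_i}{|q_i|},\label{eq:force}
\end{gather}
where $k_f>0$. The model is defined where all $q_i$ are nonzero.

\subsection{Control Objective and Assumptions}

The solution should exist for all time, and $v_o$ should approach a neighborhood of a command $v_c$.

\begin{assumption}\label{ass}
The command $v_c:[0,\infty)\to\mathbb R^n$ is continuously differentiable, with $|v_c|\le\bar v_c$ and $|\dot v_c|\le\bar v_c^d$ for some positive constants $\bar v_c$ and $\bar v_c^d$.
\end{assumption}

This is weaker than \cite[Assumption~1]{WQLJ}, which also asks for smoothness and a bound on $\ddot v_c$.

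\section{Controller and Main Result}

We recall the two layers of the controller of \cite{WQLJ} and then state the theorem with explicit constants.

\subsection{Velocity Control of the Object}

Fix $\epsilon,k_v>0$ and unit vectors $l_1,\ldots,l_N$, and put
\[
B=k_f[l_1,\ldots,l_N],\quad x=v_o-v_c,\quad u=k_vx-\dot v_c.
\]
The requested contact depths and robot positions are
\begin{gather}
s^*=\argmin_{s\ge0}J_u(s),\quad J_u(s)=\epsilon|s|^2+|Bs-u|^2,\label{eq:qp}\\
p_i^*=p_o+(\rho-s_i^*)l_i.\label{eq:pstar}
\end{gather}

\subsection{Position Control of the Robots}

With a gain $k_p>0$, robot $i$ applies
\begin{equation}
v_i=v_o-k_p(p_i-p_i^*).\label{eq:robot}
\end{equation}

\subsection{Main Result}

The directions are required to positively span $\mathbb R^n$, that is, $\max_i l^Tl_i>0$ for every unit vector $l$. By compactness of the unit sphere, the constants
\[
\gamma=\min_{|l|=1}\max_i l^Tl_i,\qquad
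\theta=\Big(1-\frac{\gamma^2k_f^2}{k_f^2+\epsilon}\Big)^{1/2}
\]
then satisfy $0<\gamma\le1$ and $0<\theta<1$.

\begin{theorem}\label{thm}
In the closed loop \eqref{eq:plant}--\eqref{eq:robot}, let $\epsilon>0$ and let the unit vectors $l_1,\ldots,l_N$ positively span $\mathbb R^n$. Let Assumption~\ref{ass} hold with any $\bar v_c$ and with
\begin{equation}
\bar v_c^d<(1-\theta)\rho\sqrt\epsilon/14.\label{eq:slow}
\end{equation}
Take any $k_p>0$, $\bar v_0>0$ and $\bar p_0\in(0,\rho/2]$, and set
\[
M=2(\bar v_0+\bar v_c)+12Nk_f\bar p_0/k_p.
\]
Choose $k_v>0$, as \eqref{eq:slow} permits, such that
\begin{equation}
k_v\le\frac{k_p}{2},\qquad
U:=k_vM+\frac{7\bar v_c^d}{1-\theta}<\frac{\rho\sqrt\epsilon}{2},\label{eq:gains}
\end{equation}
and put $\lambda=(1-\theta)k_v$. If $|v_o(0)|\le\bar v_0$ and
\[
|p_i(0)-p_o(0)-\rho l_i|<\bar p_0,\qquad i=1,\ldots,N,
\]
then:
\begin{itemize}
\item there is a unique solution on $[0,\infty)$, and $v_o$ is bounded;
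\item for all $t\ge0$,
\begin{equation}
|v_o(t)-v_c(t)|\le Me^{-\lambda t}+6\bar v_c^d/\lambda.\label{eq:result}
\end{equation}
In particular, $\limsup_{t\to\infty}|v_o(t)-v_c(t)|<\delta_v$ with $\delta_v=7\bar v_c^d/\lambda$.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem~\ref{thm} contains \cite[Theorem~1]{WQLJ}. That theorem takes the bounds on $\dot v_c$ and $\ddot v_c$ to be ``arbitrarily small'', which in its proof means sufficiently small, and asserts that suitable $k_v,k_p,\bar p_0,\bar v_0,\delta_v$ exist. Here \eqref{eq:slow} is the only smallness condition on the command. We do not need the hypothesis that any $n$ of the $l_i$ are linearly independent, nor the small $\epsilon$ used in the original proof. For fixed gains, $\delta_v$ tends to zero with $\bar v_c^d$.
\end{remark}

\section{Proof}

We estimate the QP, solve the robots' equations, and then bound the velocity error. Two textbook facts are used.
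\begin{itemize}
\item The nearest-point map onto a nonempty closed convex subset of Euclidean space is well defined and $1$-Lipschitz \cite{Bertsekas}.
\item A differential equation on an open set, with a continuous right-hand side that is locally Lipschitz in the state, has a unique maximal solution on some $[0,T)$ for each initial state. If $T<\infty$, this solution leaves every compact subset of the open set \cite[Chapter~II]{Hartman}.
\end{itemize}

\subsection{Velocity Control of the Object}

Given $u$, choose $i$ with $l_i^Tu\ge\gamma|u|$. Let $s$ have $i$th entry $\tau=\gamma k_f|u|/(k_f^2+\epsilon)$ and all other entries zero. Then
\[
J_u(s^*)\le J_u(s)\le|u|^2-2\gamma k_f\tau|u|+(k_f^2+\epsilon)\tau^2.
\]
The right-hand side equals $\theta^2|u|^2$, so
\begin{equation}
|Bs^*-u|\le\theta|u|,\qquad |s^*|\le|u|/\sqrt\epsilon.\label{eq:sector}
\end{equation}

The point $(Bs^*,\sqrt\epsilon s^*)$ is the projection of $(u,0)$ onto the closed convex set $\{(Bs,\sqrt\epsilon s):s\ge0\}$. Hence $s^*$ is a Lipschitz function of $u$, and the closed loop has a unique maximal solution on some $[0,T)$.

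We have $|u(0)|\le U<\rho\sqrt\epsilon/2$. Let $T_1$ be the first time at which $|u|=\rho\sqrt\epsilon/2$, or $T_1=T$ if there is none. Until the last step we work on $[0,T_1)$, where \eqref{eq:sector} gives $0\le s_i^*\le\rho/2$.

\subsection{Position Control of the Robots}

By \eqref{eq:pstar} and \eqref{eq:robot}, $\dot q_i=-k_pq_i+k_p(\rho-s_i^*)l_i$. Therefore
\begin{equation}
q_i=(\rho-\sigma_i)l_i+e^{-k_pt}d_i,\qquad d_i=q_i(0)-\rho l_i,\label{eq:exact}
\end{equation}
where
\begin{equation}
\sigma(t)=k_p\int_0^te^{-k_p(t-t')}s^*(t')\,dt'.\label{eq:filter}
\end{equation}
In particular, $0\le\sigma_i\le\rho/2$ and
\begin{equation}
0<\rho/2-|d_i|\le|q_i|\le3\rho/2.\label{eq:annulus}
\end{equation}

Write $a_i=\max\{\rho-|q_i|,0\}$, $h_i=q_i/|q_i|$ and $\eta_i=e^{-k_pt}|d_i|$. By \eqref{eq:exact}, $|q_i|$ is within $\eta_i$ of $\rho-\sigma_i$. Thus $|a_i-\sigma_i|\le\eta_i$, and both $(\rho-\sigma_i)h_i$ and $(\rho-\sigma_i)l_i$ are within $\eta_i$ of $q_i$. Since $\sigma_i\le\rho-\sigma_i$,
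\[
|a_ih_i-\sigma_il_i|\le|a_i-\sigma_i|+(\rho-\sigma_i)|h_i-l_i|\le3\eta_i.
\]
Summing over $i$, with $d=\sum_i|d_i|$, we obtain
\begin{equation}
|f+B\sigma|\le3k_fd\,e^{-k_pt}.\label{eq:forcebound}
\end{equation}

\subsection{Stability of the Closed Loop}

Put $y=B\sigma$, $w=f+y-\dot v_c$ and $r=Bs^*-k_vx$. Then
\[
\dot x=-y+w,\qquad \dot y=k_p(k_vx+r-y),
\]
and \eqref{eq:sector} and \eqref{eq:forcebound} give
\[
|r|\le\theta k_v|x|+2\bar v_c^d,\qquad
|w|\le\bar v_c^d+3k_fd\,e^{-k_pt}.
\]
Define
\[
z=x-2y/k_p,\qquad V=(|x|^2+|z|^2)^{1/2}.
\]
Since $y=k_p(x-z)/2$ and $\dot z=y-2k_vx-2r+w$, wherever $V>0$ we have
\[
V\dot V=-\frac{k_p}{2}|x-z|^2-2k_vx^Tz-2z^Tr+(x+z)^Tw.
\]
As $k_p\ge2k_v$, the first two terms sum to at most $-k_vV^2$. The third is at most $\theta k_vV^2+4\bar v_c^dV$, because $2|x||z|\le V^2$. The fourth is at most $2|w|V$. Hence
\[
\dot V\le-\lambda V+6\bar v_c^d+6k_fd\,e^{-k_pt}.
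\]
Multiply by $e^{\lambda t}$ and integrate, starting from the last zero of $V$ in $[0,t]$, or from $0$ if there is none. Using $V(0)=\sqrt2|x(0)|$ and $k_p-\lambda\ge k_p/2$, we get
\begin{equation}
|x(t)|\le V(t)\le me^{-\lambda t}+6\bar v_c^d/\lambda,\label{eq:xbound}
\end{equation}
where $m=2|x(0)|+12k_fd/k_p\le M$.

It remains to show that $T_1=T=\infty$. By \eqref{eq:xbound},
\begin{equation}
|u(t)|\le k_vme^{-\lambda t}+\frac{7\bar v_c^d}{1-\theta}\le U<\frac{\rho\sqrt\epsilon}{2}\label{eq:ubound}
\end{equation}
on $[0,T_1)$, so $T_1=T$ by continuity. Also, $v_o=x+v_c$ is bounded on $[0,T)$. If $T$ were finite, $p_o$ would be bounded as well, and by \eqref{eq:annulus} the solution would stay in a compact subset of the domain of the model. This is impossible, so $T=\infty$, and \eqref{eq:xbound} gives \eqref{eq:result}. Theorem~\ref{thm} is proved.

\begin{remark}
The position errors obey a bound of the same kind. By \eqref{eq:sector} and \eqref{eq:ubound}, $0\le s_i^*\le\alpha e^{-\lambda t}+\beta$, where $\alpha=k_vm/\sqrt\epsilon$ and $\beta=7\bar v_c^d/((1-\theta)\sqrt\epsilon)$. By \eqref{eq:filter}, $0\le\sigma_i\le2\alpha e^{-\lambda t}+\beta$. Since $p_i-p_i^*=(s_i^*-\sigma_i)l_i+e^{-k_pt}d_i$,
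\[
|p_i(t)-p_i^*(t)|\le(2\alpha+|d_i|)e^{-\lambda t}+\beta.
\]
Moreover, $|d_i|\le|p_i(0)-p_i^*(0)|+(k_v|x(0)|+\bar v_c^d)/\sqrt\epsilon$. Together with \eqref{eq:xbound}, this recovers the estimate \cite[Eq.~(35)]{WQLJ} in the original proof.
\end{remark}

\begin{remark}\label{rem:relax}
The conditions can be relaxed in two ways. First, the proof needs \eqref{eq:gains} only with $m$ in place of $M$. Under \eqref{eq:slow}, all gains with $k_p\ge2k_v>0$ are therefore allowed if $|x(0)|$ and $d$ are small enough.

Second, the admissible $\bar v_c^d$ need not shrink with $\epsilon$. The convex hull of the $l_i$ has support function at least $\gamma$ on the unit sphere, so it contains the ball of radius $\gamma$ about the origin. Hence $u=Bs$ for some $s\ge0$ with $|s|\le|u|/(\gamma k_f)$, and $J_u(s^*)\le J_u(s)=\epsilon|s|^2$ gives $|s^*|\le|u|/(\gamma k_f)$. Using this as the second bound in \eqref{eq:sector}, we may replace $\sqrt\epsilon$ by $\gamma k_f$ in \eqref{eq:slow}, \eqref{eq:gains} and the definition of $T_1$.
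\end{remark}

\section{Numerical Example}

We evaluate the constants for the system simulated in \cite{WQLJ}: $n=2$, $N=3$, $k_f=30$, $\rho=0.8$, and directions $120^\circ$ apart. Here $\gamma=1/2$. We take $\epsilon=1$, so that $\theta=26/\sqrt{901}<13/15$.

Let $\bar v_c=\bar v_0=1$, $\bar p_0=0.1$, $k_p=36$ and $k_v=0.5$. Then $M=7$ and $\lambda>1/15$. For $\bar v_c^d\le0.04$ we have $U<5.6$, while $\rho\gamma k_f/2=6$. Theorem~\ref{thm} and Remark~\ref{rem:relax} give
\[
|v_o(t)-v_c(t)|\le7e^{-t/15}+90\,\bar v_c^d.
\]
The constants are not optimized. They do not cover the runs shown in \cite{WQLJ}, which use a faster command and more distant initial positions.

This geometry also shows why \eqref{eq:sector} is an inequality. The original proof uses an identity $Bs^*=(1-\delta)u$ with a constant $\delta$ \cite[Eq.~(16)]{WQLJ}. For $u=l_1$ and $u=-l_1$, the minimizers are, respectively,
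\[
\frac{k_f}{k_f^2+\epsilon}(1,0,0)
\quad\text{and}\quad
\frac{k_f}{k_f^2+2\epsilon}(0,1,1).
\]
Indeed, at these points $\partial J_u/\partial s_i$ is zero where $s_i>0$ and positive where $s_i=0$. The corresponding values of $1-\delta$ are $k_f^2/(k_f^2+\epsilon)$ and $k_f^2/(k_f^2+2\epsilon)$, so the identity fails for every $\epsilon>0$. Theorem~\ref{thm} shows that the main result of \cite{WQLJ} is unaffected.

\section{Conclusions}

We have derived the tracking theorem of \cite{WQLJ}, for slow commands and suitable gains and initial states, from a cost comparison, the exact solution of a linear filter, and one Lyapunov inequality. Lipschitz continuity of the QP solution served only to make the closed loop well posed. The proof therefore applies to any locally Lipschitz allocation $u\mapsto s^*\ge0$ that satisfies \eqref{eq:sector}.

The exact solution \eqref{eq:exact} depends on the robots being single integrators that know $v_o$. Robots with inertia or nonholonomic constraints, and contacts with friction, would require further arguments.

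\end{document}
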